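# The Scope and Speed of Cautious Fictitious Play

Claude

*Autonomous unpublished manuscript*

JEL Classification: C72, C73, D83

Keywords: learning, games, consistency, regret, stationarity

**Abstract:** We study rules that respond only to the empirical frequency of past outcomes. Fudenberg and Levine showed that in finite games one such rule, exponential fictitious play, is approximately universally consistent. We show that in any game with bounded payoffs, finite or not, some cautious fictitious play has this property whenever any rule does. We then find the best possible speed. In a finite game where every outcome has an opposite, the least regret such rules can guarantee over $T$ periods is asymptotic to $\sqrt{cT\ln T}$, for a constant $c$ that we identify. The lower bound requires no continuity. Cautious fictitious play attains it, but exponential weights in general do not. We also determine the finite games in which caution alone implies consistency.

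## 1. Introduction

A learning rule can be given more or less of the past to work with. It may see the whole history. It may see how many times each outcome has occurred, and hence the date. Or it may see only the empirical frequency of the outcomes, in which case it is called stationary. A stationary rule describes a player who takes the frequency as his forecast and always reacts to a given forecast in the same way. This paper asks how much such a player gives up.

Our starting point is Proposition 3.1 of Fudenberg and Levine (1995). Its first part says that in a finite game, exponential fictitious play eventually earns almost as much as a best response to the empirical frequency, whatever the opponents do. Its second part says that with two outcomes the same is true of every smooth approximate best response, or "cautious fictitious play." This raises three questions. In which games does some cautious fictitious play work? How quickly can it work? And in which games does every cautious fictitious play work?

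Our main result addresses the first two. Cautious fictitious play works in every game in which any rule works, with no assumption beyond bounded payoffs. In a finite game without a weakly dominant action, the best stationary rule has regret of order exactly $\sqrt{T\ln T}$, although a rule that sees the date can achieve $O(\sqrt T)$. For "reversible" games, which include matching pennies and prediction with expert advice, we find the leading constant. With expert advice it is strictly smaller than that of exponential fictitious play. The third question, which Fudenberg and Levine left open, is answered for finite games in Section 5.

Universally consistent rules go back to Hannan (1957). Fudenberg and Levine (1999), Hart and Mas-Colell (2001), and Benaïm, Hofbauer and Sorin (2006) treat wide classes of rules derived from payoff perturbations or potentials. Benaïm and Faure (2013) let the smoothing vanish with the date, and Balandat et al. (2016) allow infinite action spaces under regularity conditions. The closest quantitative result is Theorem 5.1 of Kwon and Mertikopoulos (2017). For stationary exponential weights on $n$ actions it yields the bound $(1+o(1))\sqrt{2T\ln T\ln n}$. We know of no earlier lower bound for the class of stationary rules beyond the $\sqrt T$ bound that applies to all rules.

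The closest results on scope are those of Srebro, Sridharan and Tewari (2011) and Gatmiry, Schneider and Jegelka (2024). They show that regularized best responses to cumulative payoffs are nearly optimal when the action and outcome sets are convex and centrally symmetric. Our existence result needs no symmetry, and our rule sees only frequencies, though it need not be a regularized best response.

## 2. The Model

An agent repeatedly chooses an action in a set $A$, observes an outcome in a set $Y$, and receives $u(a,y)\in[-1,1]$. The game is *finite* if both sets are. To avoid questions of measurability, $\Delta(A)$ and $\Delta(Y)$ consist of countably supported distributions. For summable $x\in\mathbb R^Y$ we write $|x|=\sum_y|x_y|$, extend $u$ bilinearly, and set
$$V(x)=\sup_a u(a,x).$$
The function $V$ is convex, subadditive and 1-Lipschitz. The unit vector of outcome $y$ is $e_y$. After $t$ periods the counts are $x_t=e_{y_1}+\dots+e_{y_t}$ and the frequency is $\gamma_t=x_t/t$.

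A *behavior rule* maps histories to $\Delta(A)$, and an *environment* maps them to $\Delta(Y)$. Given the history, the two draws are independent. For finite games the next two definitions are those of Fudenberg and Levine.

**Definition 2.1:** A rule is *$\varepsilon$-universally consistent* if there is a $\bar T$ such that, in every environment and for every $T\ge\bar T$, we have $V(x_T)-\sum_{t\le T}u(a_t,y_t)\le\varepsilon T$ with probability at least $1-\varepsilon$.

**Definition 2.2:** A rule is *stationary* if for every $t\ge1$ it plays $\alpha(\gamma_t)$ in period $t+1$, where $\alpha:\Delta(Y)\to\Delta(A)$ is any fixed map. It is an *$\varepsilon$-cautious fictitious play* if moreover $\alpha$ is smooth and $u(\alpha(\gamma),\gamma)\ge V(\gamma)-\varepsilon$ for all $\gamma$. Smooth means twice continuously differentiable when $Y$ is finite, and locally Lipschitz otherwise.

**Definition 2.3:** A game is *reversible* if each outcome $y$ has an opposite $\bar y$ with $u(\cdot,\bar y)=-u(\cdot,y)$.

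Along a fixed sequence of outcomes, let $\sigma_t$ be the distribution of the action that the rule $\sigma$ takes in period $t$. The *regret* of $\sigma$ is
$$R_T(\sigma)=\sup_{y_1,\dots,y_T}\Big[V(x_T)-\sum_{t\le T}u(\sigma_t,y_t)\Big].$$
Since $\sigma_t$ depends only on $y_1,\dots,y_{t-1}$, in studying regret we may assume that rules ignore their own past actions. We write $R_T^*$ for the infimum of $R_T$ over all stationary rules, continuous or not.

Regret and consistency are linked in the usual way. An $\varepsilon$-universally consistent rule has $R_T\le3\varepsilon T$ for large $T$. Conversely, if $\sigma$ ignores its own actions, the Hoeffding-Azuma inequality gives, in every environment,
$$\Pr\Big[V(x_T)-\sum_{t\le T}u(a_t,y_t)>R_T(\sigma)+\delta T\Big]\le e^{-\delta^2T/2}.\tag{2.1}$$

**Lemma 2.1:** (a) $R_T(\sigma)$ is nondecreasing in $T$. (b) Let $Y$ be finite and $x\in\mathbb N^Y$. After any history, outcomes with counts $x$ can be presented in an order that gives the agent a total expected payoff of at most $V(x)+2\sqrt{\#Y\,|x|}$.

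*Proof:* (a) Draw $y_{T+1}$ from $\gamma_T$. The agent expects at most $V(\gamma_T)$, while $EV(x_{T+1})\ge V(x_T+\gamma_T)=V(x_T)+V(\gamma_T)$.

(b) Use a uniformly random order. When $i$ outcomes remain, the next is drawn from their frequency $\gamma'$. They form a sample without replacement, so $E\big|\gamma'-x/|x|\big|\le\sqrt{\#Y/i}$. The expected payoff in that period is thus at most $V(x)/|x|+\sqrt{\#Y/i}$. Sum over $i$. □

An action is *weakly dominant* if it is a best response to every outcome.

**Lemma 2.2:** In a finite game with no weakly dominant action, some $p\in\Delta(Y)$ with full support has best responses $a,b$ such that $d=u(a,\cdot)-u(b,\cdot)\ne0$.

*Proof:* For each distinct payoff row, consider the full-support distributions against which it is optimal. These finitely many relatively closed sets cover a connected set. None is the whole set, or its action would be weakly dominant. So two of them meet. □

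## 3. Cautious Fictitious Play

The constant in our result comes from a gambling problem. A *fair sum* is a finite sum $M=\sum_i\xi_i\delta_ie_{y_i}$, where the $\xi_i$ are independent fair signs, and the stake $\delta_i\ge0$ and outcome $y_i$ are functions of the earlier signs. Put $Q(M)=E\sum_i\delta_i^2$ and
$$c(u)=\sup_M\big[EV(M)-\tfrac12Q(M)\big].$$
In a finite game $EV(M)\le(\sum_aE\,u(a,M)^2)^{1/2}\le\sqrt{\#A\,Q(M)}$, so $0\le c(u)<\infty$. Section 4 gives some values.

**Proposition 3.1:**

(a) In any game, suppose that some rule has $R_N(\sigma)<\varepsilon N$, where $\varepsilon\le1$. Then there is a $2\varepsilon$-cautious fictitious play $\alpha$ with
$$R_T(\alpha)\le2\varepsilon T+2N\quad\text{for all }T.$$
If the game is reversible, then also $R_T(\alpha)\le2\varepsilon T+\varepsilon N\ln(2e/\varepsilon)+2$.

In particular, if a game has an $\varepsilon$-universally consistent rule for every $\varepsilon>0$, then for every $\varepsilon>0$ it has one that is an $\varepsilon$-cautious fictitious play.

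(b) In a finite reversible game,
$$\lim_{T\to\infty}\frac{R_T^*}{\sqrt{T\ln T}}=\sqrt{c(u)},$$
and the limit is attained by $\varepsilon_T$-cautious fictitious plays with $\varepsilon_T\to0$.

(c) In any finite game with no weakly dominant action,
$$0<\liminf_{T\to\infty}\frac{R_T^*}{\sqrt{T\ln T}}\le\limsup_{T\to\infty}\frac{R_T^*}{\sqrt{T\ln T}}\le\sqrt{c(u)}.$$

The upper bounds rest on a potential argument of a familiar kind (Cesa-Bianchi and Lugosi (2006), Kwon and Mertikopoulos (2017)). It matters here that the rule need not be the gradient of the potential.

**Lemma 3.2:** Let $\Phi$ be a convex, 1-Lipschitz function of nonnegative summable vectors, with $\Phi\ge V$ and $\Phi(0)\le b$. Suppose there are $\omega_t\ge0$ such that for all $\gamma$, $y$ and $t\ge1$,
$$t\,[\Phi(\gamma+e_y/t)-\Phi(\gamma)]\le u(\alpha(\gamma),y)+\omega_t.\tag{3.1}$$
Then $u(\alpha(\gamma),\gamma)\ge V(\gamma)-b-\inf_t\omega_t$, and
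$$R_T(\alpha)\le bT+2+\sum_{t=1}^{T-1}\min\{2,\omega_t\}.$$

*Proof:* Average (3.1) over $y$ drawn from $\gamma$. Using convexity twice,
$$u(\alpha(\gamma),\gamma)+\omega_t\ge t\,[\Phi(\gamma+\gamma/t)-\Phi(\gamma)]\ge\Phi(\gamma)-\Phi(0)\ge V(\gamma)-b.$$

By the Lipschitz property, (3.1) also holds with 2 in place of $\omega_t$. Since $\gamma_{t+1}=\frac t{t+1}(\gamma_t+e_{y_{t+1}}/t)$, convexity gives
$$(t+1)\Phi(\gamma_{t+1})\le t\,\Phi(\gamma_t+e_{y_{t+1}}/t)+b\le t\,\Phi(\gamma_t)+u(\alpha(\gamma_t),y_{t+1})+\min\{2,\omega_t\}+b.$$
Sum over $t$, and note that $V(x_T)\le T\Phi(\gamma_T)$, that $\Phi(\gamma_1)\le b+1$, and that the first payoff is at least $-1$. □

Our first potential is the value of a game in which the opponent decides when to stop, but pays a fee for each period. Values have long been used as potentials; see Rakhlin, Shamir and Sridharan (2012).

**Lemma 3.3:** If $R_N(\sigma)<\varepsilon N$, the hypotheses of Lemma 3.2 hold for some smooth $\alpha$, with $b=\varepsilon$, with $\omega_t=\varepsilon$ for $t\ge N$, and with $\omega_t=2$ for $t<N$. In a reversible game we may also take $\omega_t=\varepsilon+\varepsilon N/t$ for $t<N$.

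*Proof:* Choose $\lambda\in(0,\varepsilon)$ with $R_N(\sigma)\le\lambda N$, and define
$$\Psi(x)=\inf_\tau\ \sup_{n\ge0;\ y_1,\dots,y_n}\Big[V(x+e_{y_1}+\dots+e_{y_n})-\sum_{i\le n}\big(u(\tau_i,y_i)+\lambda\big)\Big],$$
where $\tau$ ranges over maps from outcome histories to $\Delta(A)$. Taking $n=0$ shows that $\Psi\ge V$. By Lemma 2.1(a) and subadditivity, restarting $\sigma$ every $N$ periods gives regret at most $\lceil n/N\rceil\lambda N$ at date $n$. So $\Psi(0)\le\lambda N$. The function $\Psi$ inherits the Lipschitz property of $V$. It is convex because the supremum is jointly convex in $(x,\tau)$.

Let $\beta$ be the first mixed action of a $\tau$ that comes within $\eta$ of the infimum at $x$. The continuation of $\tau$ after $y$ is available at $x+e_y$, so
$$\Psi(x+e_y)-\Psi(x)\le u(\beta,y)+\lambda+\eta\quad\text{for all }y.\tag{3.2}$$
Take $\eta=(\varepsilon-\lambda)/3$. At all points within distance $\eta$ of $x$, the same $\beta$ satisfies (3.2) with $\varepsilon$ in place of $\lambda+\eta$.

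The open sets $\{\gamma:|N\gamma-x|<\eta\}$ cover the metric space $\Delta(Y)$. Take a locally finite, locally Lipschitz partition of unity subordinate to this cover, chosen finite and smooth if $Y$ is finite. Averaging the corresponding $\beta$'s gives a smooth $\alpha$ with
$$\Psi(N\gamma+e_y)-\Psi(N\gamma)\le u(\alpha(\gamma),y)+\varepsilon\quad\text{for all }\gamma,y.$$

Set $\Phi(x)=\Psi(Nx)/N$ and $g(s)=\Psi(N\gamma+se_y)$. The left side of (3.1) is $(g(s)-g(0))/s$ at $s=N/t$. This is nondecreasing in $s$, which gives $\omega_t=\varepsilon$ for $t\ge N$. The value $\omega_t=2$ is always admissible.

Now let the game be reversible. Since $\Psi$ depends on $x$ only through $u(\cdot,x)$, we have $\Psi(x+e_y+e_{\bar y})=\Psi(x)$. Add (3.2) for $y$ and $\bar y$ at $x=N\gamma+ie_y$, and let $\eta\to0$. This gives $g(i+1)-2g(i)+g(i-1)\le2\lambda$ for every integer $i\ge1$. With $k=\lceil s\rceil$ it follows that
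$$\frac{g(s)-g(0)}s\le\frac{g(k)-g(0)}k\le g(1)-g(0)+\lambda(k-1)\le u(\alpha(\gamma),y)+\varepsilon+\varepsilon s.\qquad\square$$

Our second potential follows the martingale construction of Pisier (1975), used in learning by Srebro, Sridharan and Tewari (2011) and, in related form, by Foster, Rakhlin and Sridharan (2018). The next lemma is thus a refinement of known bounds. What is new in part (b) is that its constant cannot be improved.

**Lemma 3.4:** In any finite game there are $\varepsilon_T$-cautious fictitious plays $\alpha_T$, with $\varepsilon_T\to0$, such that $R_T(\alpha_T)\le(\sqrt{c(u)}+o(1))\sqrt{T\ln T}$.

*Proof:* For $v\in\mathbb R^A$ let
$$G_0(v)=\sup_M\Big[E\max_a\big(v_a+u(a,M)\big)-\tfrac12Q(M)\Big].$$
This function is convex and nondecreasing, rises by $r$ when every coordinate does, and lies between $\max_av_a$ and $\max_av_a+c(u)$. Placing one step in front of two fair sums shows that
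$$G_0(v+\delta u(\cdot,y))+G_0(v-\delta u(\cdot,y))\le2G_0(v)+\delta^2.$$

Fix $c'>c(u)$, and let $G$ be the convolution of $G_0$ with an even smooth density of sufficiently small support. Then $\max_av_a\le G(v)\le\max_av_a+c'$, the gradient of $G$ lies in $\Delta(A)$, and the second derivative of $G$ along each $u(\cdot,y)$ is at most 1. Put
$$\Phi(x)=G(\kappa u(\cdot,x))/\kappa,\qquad\alpha(\gamma)=\nabla G(\kappa u(\cdot,\gamma)).$$
Lemma 3.2 applies with $b=c'/\kappa$ and $\omega_t=\kappa/(2t)$. So $\alpha$ is $c'/\kappa$-cautious. Bounding the sum by an integral, for $\kappa\le4T$ we get
$$R_T(\alpha)\le\frac{c'T}\kappa+\frac\kappa2\Big(1+\ln\frac{4T}\kappa\Big)+2.\tag{3.3}$$
At $\kappa=2\sqrt{c'T/\ln T}$ this is $(1+o(1))\sqrt{c'T\ln T}$. Let $c'$ decrease slowly to $c(u)$. □

Both lower bounds come from one lemma. Let $p^1,\dots,p^m\in\Delta(Y)$ have disjoint supports $Y_1,\dots,Y_m$. For $y\in Y_j$ let $\zeta_y=e_y-p^j$, and let $Z$ be the span of these vectors. Write $D_y$ for the derivative along $\zeta_y$, and put $\mathcal L_j=\frac12\sum_{y\in Y_j}p^j_yD_y^2$.

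**Lemma 3.5:** In a finite game, let $B$ be a nonempty set of actions, each a best response to every $p^j$. Let $W$ be a bounded random vector in $Z$. Suppose there are nonzero, nonnegative, compactly supported measures $\Lambda_1,\dots,\Lambda_m$ on $Z$, with combined mass less than 1, such that
$$Eh(W)=h(0)+\sum_j\int\mathcal L_jh\,d\Lambda_j\quad\text{for all smooth }h.\tag{3.4}$$
Then
$$\liminf_{T\to\infty}\frac{R_T^*}{\sqrt{(T\ln T)/2}}\ge E\max_{a\in B}u(a,W).$$

*Proof:* In Appendix A. □

*Proof of Proposition 3.1:* (a) The two bounds follow from Lemmas 3.2 and 3.3, since
$$\sum_{t<N}\min\{2,\varepsilon N/t\}\le\int_0^N\min\{2,\varepsilon N/t\}\,dt=\varepsilon N\ln(2e/\varepsilon).$$
For the last claim, an $\varepsilon/10$-universally consistent rule has $R_N<\varepsilon N/3$ for some $N$. This yields a $2\varepsilon/3$-cautious fictitious play with $R_T\le2\varepsilon T/3+2N$, which is $\varepsilon$-universally consistent by (2.1).

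(b) Lemma 3.4 gives the upper bound. For the lower bound we may assume $c(u)>0$. Take a fair sum $M$ with $EV(M)>0$. We may set $\delta_i=0$ whenever $u(\cdot,y_i)=0$.

For each pair of opposite payoff columns on which $M$ places a positive stake, fix two outcomes having these columns, and let $p^j$ be uniform on them. Then $u(\cdot,p^j)=0$. So we may take $B=A$, and $u(\cdot,\zeta_y)=u(\cdot,y)$. Also $\mathcal L_j=\frac12D_y^2$ for either $y\in Y_j$.

Obtain $W$ from $M$ by replacing each $e_{y_i}$ with the $\zeta_y$ that has the same payoff column, and multiplying by a positive $r<Q(M)^{-1/2}$. To each step apply the identity
$$\tfrac12h(z+\delta\zeta_y)+\tfrac12h(z-\delta\zeta_y)-h(z)=\int_{-\delta}^{\delta}(\delta-|s|)\,\mathcal L_jh(z+s\zeta_y)\,ds.$$
The kernel has mass $\delta^2$, so (3.4) holds with combined mass $r^2Q(M)<1$. Letting $r$ increase to $Q(M)^{-1/2}$, Lemma 3.5 gives
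$$\liminf\frac{(R_T^*)^2}{T\ln T}\ge\frac{(EV(M))^2}{2Q(M)}\ge EV(M)-\tfrac12Q(M).$$
Now take the supremum over $M$.

(c) The upper bound is again Lemma 3.4. Take $p,a,b,d$ from Lemma 2.2, with $m=1$ and $B=\{a,b\}$. Let $W_t$ be Brownian motion in $Z$ with generator $\mathcal L_1$, started at 0. Then $d\cdot W_t$ has variance $\bar d^{\,2}t$, where $\bar d=(\sum_yp_yd_y^2)^{1/2}>0$.

Fix $0<r<\bar d$ and $K>0$. Let $W$ be the position when first $|d\cdot W_t|=r$ or $|W_t|=K$. The expected stopping time is at most $r^2/\bar d^{\,2}<1$. By Itô's formula, (3.4) holds with $\Lambda_1$ the expected occupation measure. Since $EW=0$, the bound in Lemma 3.5 equals $\frac12E|d\cdot W|$, which tends to $r/2$ as $K\to\infty$. The lower limit in (c) is therefore at least $\bar d/\sqrt8$. □

Part (b) can also be read as a waiting time. The bound (3.3), divided by $T$, decreases in $T$. So when $c(u)>0$, the earliest date from which some stationary rule keeps $R_T\le\varepsilon T$ is $(2c(u)+o(1))\,\varepsilon^{-2}\ln(1/\varepsilon)$. Unrestricted rules need only $N=O(\varepsilon^{-2})$ periods. Hence the logarithm in part (a) cannot be replaced by anything of smaller order.

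For games that are not reversible, we have not found the exact constant in (c), and we do not know whether the term $2N$ in (a) has the best possible order. We also make no claim that the rules are easy to compute.

## 4. Exponential Fictitious Play

Given positive weights $w_a$ summing to 1 and $\kappa>0$, exponential fictitious play chooses $a$ with probability proportional to $w_a\exp(\kappa u(a,\gamma))$. It cannot replace our rules in either (a) or (b) of Proposition 3.1.

For part (a), let $A=Y=\mathbb N$, with payoff 1 if $a=y$ and 0 otherwise. Against the constant outcome $y$, exponential fictitious play earns at most $w_ye^\kappa$ in each period after the first. Since $\inf_yw_y=0$, its regret is at least $T-1$, whatever the weights and $\kappa$.

Yet part (a) applies to this game for every $\varepsilon$. Consider $N$ advisers, of whom the $i$th recommends $y_i$ from period $i+1$ on. One of them earns at least $V(x_N)-1$, and there is a rule that comes within $\sqrt{(N\ln N)/2}$ of the best adviser (Cesa-Bianchi and Lugosi (2006), Theorem 2.2).

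For part (b), let $u_n$ be the reversible game with $A=\{1,\dots,n\}$, $Y=\{-1,1\}^n$ and $u_n(a,y)=y_a$, where $n\ge2$. Let $c_n$ be the infimum of $\sup_v[f(v)-\max_av_a]$ over convex functions $f(v)\ge\max_av_a$ on $\mathbb R^n$ satisfying $\|\nabla f(v)-\nabla f(v')\|_1\le\|v-v'\|_\infty$. Samakhoana and Grimmer (2025, Theorem 1.2, where $\delta^\star(n)=c_n/2$) prove that
$$c_2=\tfrac12,\qquad c_3=\tfrac89,\qquad c_n<\ln n\ \text{ for all }n\ge2.$$

**Proposition 4.1:** (a) Every finite game with $n$ actions has $c(u)\le c(u_n)=c_n$. (b) In $u_n$, exponential fictitious play with any fixed weights has regret at least $(1-o(1))\sqrt{T\ln T\ln n}$, however $\kappa$ is chosen as a function of $T$.

*Proof:* (a) Any $f$ as above satisfies $EV(M)\le Ef(u(\cdot,M))\le f(0)+\frac12Q(M)$. So $c(u)\le c_n$. In the game $u_n$, the Hessian of the function $G$ of Lemma 3.4 is a nonnegative quadratic form that is at most 1 at the vertices of the cube, and so on the whole cube. Thus $G$ is an admissible $f$, and $c_n\le c(u_n)$.

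(b) Choose $a$ with $w_a\le1/n$. Use only the outcome "$+$", which pays 1 to $a$ and $-1$ to the other actions, and its opposite "$-$". Let $k_t$ be the excess of $+$ over $-$, so that $V(x_t)=|k_t|$. In period $t+1$ the agent earns $\pm\tanh z_t$ against $\pm$, where
$$z_t=\kappa k_t/t-z^*,\qquad z^*=\tfrac12\ln(1/w_a-1)\ge0.$$
Let $T'=\lfloor T/\ln T\rfloor$, and let $T''$ be the largest even integer not above $T-T'$. Suppose first that $\kappa\ge T^{1/3}$, and put $\kappa'=\min\{\kappa,\sqrt T\}$. The outcomes come in three phases.

Up to date $T'$, start with $+$, and then play $+$ exactly when $z_t\le0$. The agent earns $-|\tanh z_t|$, and $0\le k_t\le1+z^*t/\kappa$ by induction. For $t\ge\sqrt T\ln T$ it follows that $|z_{t+1}-z_t|\ge(1-o(1))\kappa/t$. Hence
$$|\tanh z_t|+|\tanh z_{t+1}|\ge\tanh|z_{t+1}-z_t|\ge(1-o(1))\kappa'/t.$$
Summing, the agent loses at least $(1-o(1))\kappa'\ln T/4$ in this phase.

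Next use Lemma 2.1(b) to reach $k=0$ at date $T''$. This pays the agent at most $k_{T'}+O(\sqrt T)=o(T/\kappa)+O(\sqrt T)$.

Finally play $+$ for $T'$ periods. Then $V$ equals $T'$, and the agent's payoff in this phase falls short of $T'$ by at least
$$\int_0^{T'}\big[1-\tanh(\kappa k/T''-z^*)\big]dk=(1-o(1))\frac T\kappa\ln\frac1{w_a}.$$
By Lemma 2.1(a),
$$R_T\ge(1-o(1))\Big(\frac{\kappa'\ln T}4+\frac{T\ln n}\kappa\Big)-O(\sqrt T).$$
If $\kappa\le\sqrt T$, the inequality of arithmetic and geometric means gives the claim. If $\kappa>\sqrt T$, the first term alone suffices.

When $\kappa<T^{1/3}$, omit the first phase. The integral decreases in $\kappa$, so the regret is at least of order $T^{2/3}$. □

With two actions, for example, exponential fictitious play needs asymptotically at least $2\ln2\approx1.39$ times as many periods as the best cautious rule to reach a given small average regret.

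## 5. Caution Alone

We turn finally to the second part of Fudenberg and Levine's proposition. They observed that an opponent can profit by steering the frequency around a loop on which the agent's payoff is path dependent, and an integrability condition plays a similar role in Hart and Mas-Colell (2001). We use this idea to show that the loss need not vanish with $\varepsilon$.

**Proposition 5.1:** In a finite game the following are equivalent.

(i) For every $\varepsilon'>0$ there is an $\varepsilon>0$ such that all $\varepsilon$-cautious fictitious plays are $\varepsilon'$-universally consistent.

(ii) There are at most two outcomes, or there is a weakly dominant action.

*Proof:* With two outcomes, (i) is Proposition 3.1(b) of Fudenberg and Levine (1995). With one outcome some action is weakly dominant.

Suppose that $a_0$ is weakly dominant. Then $H_a(t)=u(a_0,x_t)-u(a,x_t)$ has increments in $[0,2]$. The regret is the sum, over $a$ and $t$, of $H_a(t+1)-H_a(t)$ times the probability of $a$ in period $t+1$. For each $a$, the terms with $H_a(t)\le\sqrt\varepsilon T$ total at most $\sqrt\varepsilon T+2$. In the other terms, caution bounds the probability by $\varepsilon t/H_a(t)\le\sqrt\varepsilon$. So $R_T\le\#A\,(3\sqrt\varepsilon T+2)$, and (2.1) gives (i).

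Now suppose that (ii) fails, and take $p,a,b,d$ from Lemma 2.2. The space of vectors whose coordinates sum to zero has dimension at least two, and $d$ does not vanish on it. Choose independent $f_1,f_2$ in this space with $d\cdot f_1=1$ and $d\cdot f_2=0$. Choose a linear functional $\ell$ with $\ell(f_1)=0$ and $\ell(f_2)=1$. Let $z(\phi)=f_1\cos\phi+f_2\sin\phi$, and fix $\delta>0$ such that $p+\delta z'(\phi)$ is always strictly positive.

Given $\varepsilon$, take $r>0$ small. Near the ellipse $p+rz(\cdot)$, play $a$ with probability $\frac12+\ell(\gamma-p)/(4r)$, and $b$ otherwise. This is an $\varepsilon$-best response there. Using a smooth cutoff that equals 1 on the ellipse, blend it with an $\varepsilon$-cautious exponential fictitious play. The resulting rule $\alpha$ is $\varepsilon$-cautious.

For $t\ge1$ let $\phi_t=(\delta/r)\ln t$ and $x(t)=t(p+rz(\phi_t))$. For small $r$ we have $\dot x=p+rz+\delta z'\in\Delta(Y)$. Let the environment draw the $y_{t+1}$ independently from $x(t+1)-x(t)$. By the strong law for bounded martingale differences and the continuity of $\alpha$, the realized average regret is almost surely within $o(1)$ of
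$$\frac1T\Big[V(x(T))-\int_1^Tu\big(\alpha(x(t)/t),\dot x(t)\big)\,dt\Big].$$
The integrand equals
$$\tfrac12u(a,\dot x)+\tfrac12u(b,\dot x)+\tfrac14\sin\phi_t\,(r\cos\phi_t-\delta\sin\phi_t).$$
The first two terms integrate to at most $V(x(T))+1$. Also $|\int_1^T\cos2\phi_t\,dt|\le(T+1)r/(2\delta)$. So the average regret is at least $\delta/8-r/3-o(1)$. For small $r$ the rule is therefore not $\delta/10$-universally consistent. Since $\delta$ does not depend on $\varepsilon$, (i) fails. □

## 6. Appendix A: Proof of Lemma 3.5

The idea is that a rule which reacts sharply to the frequency loses to fluctuations at every time scale between $\sqrt T$ and $T$, while a rule which reacts weakly loses to a final shift in the frequency. Steps 3 and 4 show that the terms which depend on the rule cancel. The difficulty is that a discontinuous rule might infer the date from the denominators of $\gamma_t$. Step 2 shows that a rule with low regret must nevertheless behave alike, on average, at all these scales. It is the only step that uses stationarity.

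*Preliminaries.* Deleting the outcomes outside $Y_1\cup\dots\cup Y_m$ cannot raise regret, so assume there are none. Subtract the payoffs of one action in $B$ from those of every action. This changes neither regret nor, since (3.4) gives $EW=0$, the claimed bound. Now payoffs lie in $[-2,2]$, $V\ge0$, and $u(a,p^j)\le0$, with equality for $a\in B$.

For $\nu\in\mathbb R^m$ write $\nu p=\sum_j\nu_jp^j$, and let $V_B(z)=\max_{a\in B}u(a,z)$. Every point of $\mathbb R^Y$ is uniquely of the form $z+\nu p$ with $z\in Z$, and
$$V_B(z)\le V(z+\nu p)\le V(z)\quad\text{for }\nu\ge0.\tag{A.1}$$

Put $L=\frac12\ln T$, $S=\sqrt{LT}$ and $\theta=S/T$, so that $\theta S=L$. It suffices to consider a sequence of horizons $T\to\infty$ and stationary rules whose regrets $R$ at these horizons are $O(S)$.

For $x\in\mathbb N^Y$, let $v_y(x)$ be the payoff against $y$ of the mixed action played at counts $x$. Stationarity gives $v_y(qx)=v_y(x)$ for positive integers $q$. Let $F(x)$ be the agent's least total expected payoff over all outcome sequences with counts $x$. The quantities
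$$s_y(x)=F(x)+v_y(x)-F(x+e_y),\qquad g_j(x)=-\sum_yp_y^jv_y(x)$$
are nonnegative. For $x\le x'$ with $|x'|\le T$, Lemma 2.1 and the bound on payoffs give
$$F(x)\ge V(x)-R,\qquad F(x')-F(x)\le\min\Big\{2|x'-x|,\ V(x'-x)+O\big(\sqrt{|x'-x|}\big)\Big\}.\tag{A.2}$$
Extend $F$, $v_y$ and $g_j$ to real $x$ by rounding to the nearest lattice point. At the points used below, (A.2) then holds up to an additive constant.

Let $\Omega=\{\nu\in(0,\infty)^m:\sum_j\nu_j<1\}$. A *test function* is an infinitely differentiable $\varphi(z,\nu)$ with compact support in $Z\times\Omega$, not depending on $T$. Write $\partial_j=\partial/\partial\nu_j$, and define
$$\langle f,\varphi\rangle_t=\iint f(\theta tz+t\nu p)\,\varphi(z,\nu)\,dz\,d\nu=\int_{\mathbb R^Y}f\varphi^t\,dx.$$
Here $\varphi^t(\theta tz+t\nu p)=J_t\varphi(z,\nu)$, and for given $T$ the Jacobian factor $J_t$ is proportional to $t^{-\#Y}$.

All estimates below are uniform in $t\in[S,T]$, with constants that may depend on the test functions. Note that $\theta\to0$, that $\theta t\ge L\to\infty$, and that $1/(\theta t)\le S/t$ for large $T$. So for large $T$, the points within a fixed distance of the support of $\varphi^t$ satisfy $x>0$ and $|x|<T$, and they fill a volume $O(1/J_t)$. At these points $|F|=O(S)$, by (A.1) and (A.2). The derivatives of $\varphi^t$ of order $k$ are $O(J_t(\theta t)^{-k})$.

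*Step 1: Summation by parts.* For $y\in Y_j$ we have $e_y=\zeta_y+p^j$, so
$$\frac{\partial\varphi^t}{\partial x_y}=\frac{(D_y\varphi)^t}{\theta t}+\frac{(\partial_j\varphi)^t}t.$$
The function $F$ is constant on the unit cube around each lattice point. It jumps by $v_y(x)-s_y(x)$ across the face between the cubes of $x$ and $x+e_y$. Let $[s_y,\varphi]_t$ be the sum over $x$ of $s_y(x)$ times the integral of $\varphi^t$ over that face.

By Taylor's theorem, the face integral is within $O(J_t(\theta t)^{-2})$ of the integral of $\varphi^t+\frac12\partial\varphi^t/\partial x_y$ over the cube of $x$. Integrating by parts, with $r_t=t^{-1}+(\theta t)^{-2}$,
$$-\frac{\langle F,D_y\varphi\rangle_t}{\theta t}-\frac{\langle F,\partial_j\varphi\rangle_t}t=\langle v_y,\varphi\rangle_t+\frac{\langle v_y,D_y\varphi\rangle_t}{2\theta t}-[s_y,\varphi]_t+O(r_t).\tag{A.3}$$
Multiply by $p_y^j$ and sum over $y\in Y_j$. Since $\sum_yp_y^jD_y=0$,
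$$\langle g_j,\varphi\rangle_t+\sum_yp_y^j[s_y,\varphi]_t=\frac{\langle F,\partial_j\varphi\rangle_t}t+\frac1{2\theta t}\sum_yp_y^j\langle v_y,D_y\varphi\rangle_t+O(r_t).\tag{A.4}$$
The right side is $O(S/t)$. If $\varphi\ge0$, every term on the left is nonnegative.

Given any $\varphi$, apply (A.4) to a nonnegative test function that equals 1 on a neighborhood of its support. For all $j$ and $y$ we obtain
$$J_t\sum_x\big(g_j(x)+s_y(x)\big)=O(S/t),\tag{A.5}$$
where the sum is over lattice points within any fixed distance of the support of $\varphi^t$.

*Step 2: Comparing time scales.* The definition of $s_y$ gives
$$v_y(x)+v_{y'}(x+e_y)-v_{y'}(x)-v_y(x+e_{y'})=s_y(x)+s_{y'}(x+e_y)-s_{y'}(x)-s_y(x+e_{y'}).$$
Fix an integer $q\ge2$. Let $\chi(x)=\prod_y\chi_y^{x_y}$, where the $\chi_y$ are $q$th roots of unity, not all equal to 1. Put $\hat v_y=\sum_x\varphi^t(x)\chi(x)v_y(x)$.

Multiply the identity by $\varphi^t\chi$ and sum over the lattice. Shifting $\varphi^t$ by a unit vector changes the sums on the left by $O(1/(\theta t))$, and (A.5) controls the right. Hence
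$$(1-\bar\chi_{y'})\hat v_y=(1-\bar\chi_y)\hat v_{y'}+O(S/t).$$
Multiply this by $\sum_jp^j_{y'}>0$ and sum over $y'$. The right side becomes $O(S/t)$, by (A.5) for the $g_j$. The coefficient of $\hat v_y$ on the left has positive real part. So $\hat v_y=O_q(S/t)$, where the subscript allows the constant to depend on $q$.

Let $I(t)=\sum_x\varphi^t(x)v_y(x)$. The sum of all $q^{\#Y}$ functions $\chi$, including the constant one, is $q^{\#Y}$ on $q\mathbb Z^Y$ and zero elsewhere. Therefore
$$q^{\#Y}\sum_x\varphi^t(qx)v_y(qx)=I(t)+O_q(S/t).$$
Since $v_y(qx)=v_y(x)$ and $q^{\#Y}\varphi^t(qx)=\varphi^{t/q}(x)$, the left side is $I(t/q)$.

Suppose that $t$ and $t'=tq/(q+1)$ both lie in $[S,T]$. As $t/(q+1)=t'/q$, applying this result with $q+1$ and with $q$ gives $I(t')=I(t)+O_q(S/t)$. Summing a geometric series, $I(t_i)=I(T)+O_q(S/t_i)$ whenever $t_i=T(q/(q+1))^i\ge S$.

Also $I(t)=\langle v_y,\varphi\rangle_t+O(1/(\theta t))$, and changing $t$ by a factor of at most $1+1/q$ changes $\varphi^t$ by $O(1/q)$ in $L^1$ norm. Thus for all $t\in[S,T]$,
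$$|\langle v_y,\varphi\rangle_t-\langle v_y,\varphi\rangle_T|\le C/q+C_qS/t,$$
with $C$ independent of $q$. For fixed $\eta\in(0,1)$ we have $\ln(\eta T/S)=L+o(L)$. Since $q$ is arbitrary,
$$\int_S^{\eta T}\langle v_y,\varphi\rangle_t\,\frac{dt}t=L\,\langle v_y,\varphi\rangle_T+o(L).\tag{A.6}$$

*Step 3: The early periods.* We first claim that for every test function $\psi$,
$$\langle F,\psi\rangle_t=\iint F(t\nu p)\,\psi(z,\nu)\,dz\,d\nu+O(\theta t).\tag{A.7}$$
Every test function is a difference of nonnegative ones, so let $\psi\ge0$. There is a constant $C$ such that, on the support of $\psi$, the point $x=\theta tz+t\nu p$ lies coordinatewise between the points $x^\pm=t(\nu\pm C\theta\mathbf 1)p$. By (A.2),
$$F(x^+)-O(\theta t)\le F(x)\le F(x^-)+O(\theta t).$$
Integrate against $\psi$, and remove the shift in $\nu$ by a change of variable. Since $\psi$ is Lipschitz and $|F|=O(S)$, this costs $O(\theta S)=O(\theta t)$. The claim follows.

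We now choose the test functions. Let $\mu_0$ be a smooth probability density on $Z$ with compact support near 0. Let $\nu_j^*$ be the mass of $\Lambda_j$, so that $\nu^*\in\Omega$. Define probability densities $\rho_j=(\mu_0*\Lambda_j)/\nu_j^*$ and $\mu_1(z)=E\mu_0(z-W)$. Applying (3.4) to $h=\mu_0(z-\cdot)$ gives
$$\mu_1=\mu_0+\sum_j\nu_j^*\mathcal L_j\rho_j.\tag{A.8}$$
Let $\beta$ be a smooth probability density with compact support in $\Omega$, within distance $\delta$ of $\nu^*$. Take $\eta$ so small that $\eta\nu'<\nu$ coordinatewise for all $\nu,\nu'$ in its support. Put
$$\varphi_j(z,\nu)=\rho_j(z)\,\nu_j\,\beta(\nu),\qquad f(t)=\int F(t\nu p)\beta(\nu)\,d\nu.$$

Changing variables to $t\nu$ shows that $f$ is smooth, and that
$$tf'(t)=-\sum_j\int F(t\nu p)\,\partial_j(\nu_j\beta)\,d\nu=-\sum_j\langle F,\partial_j\varphi_j\rangle_t+O(\theta t),$$
where the second equality is (A.7). The left side of (A.4) is nonnegative at $\varphi_j$. Summing over $j$,
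$$f'(t)\le\frac1{2\theta t}\sum_{j,y}p_y^j\langle v_y,D_y\varphi_j\rangle_t+O(\theta+r_t).$$

Integrate from $S$ to $\eta T$. By (A.1) and (A.2), $f(S)\le O(\sqrt S)$. The integral of $r_t$ is at most $\ln T+S/L^2=o(S)$, and that of $\theta$ is at most $\eta S$. Use (A.6) and $L/\theta=S$, and then replace the factor $\nu_j$ in $\varphi_j$ by $\nu_j^*$. The result is
$$f(\eta T)\le S\big[\Gamma+C_1\delta+C_2\eta+o(1)\big],\qquad\Gamma=\tfrac12\sum_{j,y}\nu_j^*p_y^j\langle v_y,\beta D_y\rho_j\rangle_T.\tag{A.9}$$
Here $C_1=\sum_{j,y}p_y^j\int|D_y\rho_j|$ does not depend on $\beta$, and $C_2$ does not depend on $\eta$.

*Step 4: The late periods.* Let $z$ be in the support of $\mu_0$, and let $\nu,\nu'$ be in that of $\beta$. For large $T$ we have $Sz+T\nu p\ge\eta T\nu'p$. So by (A.1) and (A.2),
$$F(Sz+T\nu p)\le F(\eta T\nu'p)+SV(z)+O(\sqrt T).$$
Averaging, and using $\sqrt T=o(S)$,
$$\langle F,\beta\mu_0\rangle_T\le f(\eta T)+S\int V\mu_0+o(S).\tag{A.10}$$

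Next apply (A.3) at $t=T$ to $\varphi=\beta D_y\rho_j$, for $y\in Y_j$. We have $\theta T=S$ and $|F|=O(S)$, and (A.5) gives $[s_y,\varphi]_T=O(S/T)$. Hence
$$\langle F,\beta D_y^2\rho_j\rangle_T=-S\,\langle v_y,\beta D_y\rho_j\rangle_T+o(S).$$
By (A.8) it follows that
$$\langle F,\beta\mu_1\rangle_T-\langle F,\beta\mu_0\rangle_T=-S\,\Gamma+o(S).\tag{A.11}$$

Finally, (A.1) and (A.2) give $\langle F,\beta\mu_1\rangle_T\ge S\int V_B\mu_1-R-O(1)$. When this is combined with (A.9), (A.10) and (A.11), the term $\Gamma$ cancels, leaving
$$\liminf\frac RS\ge\int V_B\mu_1-\int V\mu_0-C_1\delta-C_2\eta.$$
Let $\eta\to0$, then $\delta\to0$, and then shrink the support of $\mu_0$ to the origin. The right side tends to $EV_B(W)$. □
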